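# A SHORT COMPLEXITY PROOF FOR A TRIGONOMETRIC KERNEL FUNCTION IN CONVEX QUADRATIC SYMMETRIC CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, El Ghami and Steihaug stated an iteration bound for a primal-dual interior-point method whose trigonometric kernel function has parameters $0<u\le u^*\approx0.4275$ and $p\ge2$. We give a short proof of their bound, with their step size, whenever the kernel has positive derivative on $(1,\infty)$. This covers every $p$ if $u\le1/4$, and then gives $O(\sqrt r\log r\log\frac r\varepsilon)$ iterations for large-update methods with $p$ of order $\log r$, where $r$ is the rank of the Jordan algebra. The proof treats an inner iteration as a gradient step with a quadratic error. The condition on the kernel is necessary for the bound to hold for all update parameters, and the stated large-update bound is false for $u>1/4$. Deleting the trigonometric term on $(1,\infty)$ restores it for all $0<u<1/2$.

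*2010 Mathematics Subject Classification.* 90C22, 90C51.

*Key words and phrases.* Interior-point methods, kernel functions, Euclidean Jordan algebras, Nesterov–Todd scaling, polynomial complexity.

## 1. Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra (EJA) of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Convex quadratic symmetric cone optimization (CQSCO) concerns the pair

$$
\begin{aligned}
(P)\quad&\min\ \tfrac12\langle x,Qx\rangle+\langle c,x\rangle&&\text{s.t. }\ \mathcal Ax=b,\ x\in\mathcal K,\\
(D)\quad&\max\ -\tfrac12\langle x,Qx\rangle+b^Ty&&\text{s.t. }\ \mathcal A^Ty+s=Qx+c,\ s\in\mathcal K,
\end{aligned}
$$

where $Q$ is self-adjoint and positive semidefinite, and $\mathcal A:\mathcal V\to\mathbf R^m$ is linear and surjective.

Peng et al. [9] used self-regular functions to obtain large-update interior-point methods (IPMs) for linear optimization with $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations. Bai et al. [3] developed a general scheme for analyzing kernel functions, and Amini and Peyghami [1] gave a simplified analysis for another family. The scheme was extended to symmetric cones by Vieira [13] and to CQSCO by Wang et al. [15]. Trigonometric kernels first appeared in [4].

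Wang, El Ghami and Steihaug [14] applied this scheme to the kernel $\psi$ in (2.2) below. For $0<u\le u^*\approx0.4275$ and integers $p\ge2$, they state a bound for all update parameters, [14, (3.28)]. For large updates it becomes

$$O\Big(p^{\frac{2p+1}{2p}}\,r^{\frac{2p+1}{4p}}\log\frac r\varepsilon\Big),\quad\text{and}\quad O\Big(\sqrt r\log r\log\frac r\varepsilon\Big)\ \text{ for }p=\Theta(\log r).\tag{1.1}$$

Their proof uses a majorization-type inequality for exponentially convex kernels [13], derivative formulas for spectral functions [2, 7], and a second-derivative estimate from [15]. It also needs a long case analysis of four differential inequalities for $\psi$.

Our aim is to prove the result without these tools. We show in a few lines that the Nesterov–Todd (NT) scaled point of two elements equals their arithmetic mean up to a quadratic error (Lemma 2.2). An inner iteration is therefore a perturbed gradient step, and a scalar Taylor inequality bounds its progress. No spectral function is differentiated and $\psi'''$ is not used. Of exponential convexity, only one scalar inequality on $(0,1)$ remains.

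The result of [14] cannot be proved exactly as printed, because part of its parameter range is wrong. Table 1 shows what is true. In particular, we prove [14, (3.28)] for every pair $(u,p)$ for which it is valid.

| Kernel | Result | Where |
|---|---|---|
| $0<u\le\frac14$, any $p\ge2$ | the bounds of [14] hold | Corollary 3.4 |
| $\frac14<u<\frac12$, $\psi'>0$ on $(1,\infty)$ | [14, (3.28)] holds | Corollary 3.4 |
| $\frac14<u<\frac12$, otherwise (includes all large $p$) | the method can fail to terminate | Proposition A.1 |
| truncated kernel, $0<u<\frac12$, any $p\ge2$ | the bounds of [14] hold | Corollary 3.4 |

*Table 1. Validity of the iteration bounds.*

The algorithm, its step size and the way of counting iterations come from [3, 9, 14]. Following the scaled point directly is the $v$-space viewpoint of Sturm and Zhang [12]. Lemma 2.1 is known [11, 13], and Lemma 2.3 is the classical argument for Klein's trace inequality (see [10]). We have not found Lemma 2.2, or this use of it, in earlier work.

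Section 2 contains the estimates on the cone and on the kernel. Section 3 describes the algorithm and proves the bound, and Section 4 concludes. The counterexamples are in Appendix A.

## 2. Preliminaries

### 2.1. Analysis on symmetric cone

Write $\|x\|=\langle x,x\rangle^{1/2}$, and let $P$ be the quadratic representation. We use three standard facts. For the first two see [5, Chapters II–IV], and for the third see [8] and [6, Lemma 3.2].

**(J1)** Every $x\in\mathcal V$ has a spectral decomposition $x=\sum_i\lambda_i(x)c_i$. The Jordan frame $c_1,\dots,c_r$ is orthonormal, lies in $\mathcal K$ and sums to $e$. The cone $\mathcal K$ is self-dual, and its interior consists of the elements with positive eigenvalues.

**(J2)** Let $a=\sum_ia_ic_i\in\operatorname{int}\mathcal K$. Then $P(a)$ is self-adjoint and maps $\operatorname{int}\mathcal K$ onto itself. Its eigenvalues are among the products $a_ia_j$, and $P(a)c_i=a_i^2c_i$. Moreover $P(a)^t=P(a^t)$, $\det(P(a)x)=(\det a)^2\det x$, and $(P(a)x)^{-1}=P(a)^{-1}x^{-1}$ for invertible $x$.

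**(J3)** For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$ with $x=P(w)s$.

By (J1), $\langle x,f\rangle\ge\lambda_{\min}(x)$ for any member $f$ of any Jordan frame. Taking $f$ from the frame of $x+d$ gives

$$\lambda_{\min}(x+d)\ge\lambda_{\min}(x)-\|d\|.\tag{2.1}$$

With $w$ as in (J3) and $W=P(w)^{1/2}$, the *scaled point* of $x$ and $s$ is
$$z(x,s):=W^{-1}x=Ws.$$

**Lemma 2.1.** *For $a,x,s\in\operatorname{int}\mathcal K$, the elements $z(x,s)$ and $z(P(a)x,P(a)^{-1}s)$ have the same eigenvalues.*

*Proof.* Let $z=z(x,s)$. By (J2), $x-\lambda s^{-1}=W(z-\lambda z^{-1})$. Hence the roots of the polynomial $\det(x-\lambda s^{-1})$ are the numbers $\lambda_i(z)^2$, with multiplicity. Passing to the second pair multiplies this polynomial by $(\det a)^2$. □

The next lemma is the key to the analysis.

**Lemma 2.2.** *If all eigenvalues of $x$ and $s$ are at least $\rho>0$, then*
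$$\Big\|z(x,s)-\frac{x+s}2\Big\|\le\frac{\|x-s\|^2}{8\rho}.$$

*Proof.* Since $z=Ws$ and $x=W^2s$,
$$x+s-2z=(W-I)^2s=(W-I)(W+I)^{-1}(x-s).$$
Let $\omega$ be an eigenvalue of $w$ and $f$ the corresponding member of its frame. Then $Wf=\omega f$, so $\langle x,f\rangle=\omega^2\langle s,f\rangle$, and
$$\Big|\frac{\omega-1}{\omega+1}\Big|=\frac{|\langle x-s,f\rangle|}{\big(\sqrt{\langle x,f\rangle}+\sqrt{\langle s,f\rangle}\big)^2}\le\frac{\|x-s\|}{4\rho}.$$
By (J2), the eigenvalues of $W$ lie between the extreme eigenvalues of $w$. As $(\omega-1)/(\omega+1)$ is monotone, the self-adjoint operator $(W-I)(W+I)^{-1}$ has norm at most $\|x-s\|/(4\rho)$. □

For $\psi\in C^2(0,\infty)$ and $v=\sum_iv_ic_i\in\operatorname{int}\mathcal K$, put
$$\Psi(v):=\sum_i\psi(v_i),\qquad\psi'(v):=\sum_i\psi'(v_i)c_i.$$

**Lemma 2.3.** *If $\psi''\le L$ on $[\rho,\infty)$ and all eigenvalues of $v$ and $z$ are at least $\rho>0$, then*
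$$\Psi(z)\le\Psi(v)+\langle\psi'(v),z-v\rangle+\tfrac L2\|z-v\|^2.$$

*Proof.* Let $z=\sum_jz_jf_j$ be a spectral decomposition. Multiply
$$\psi(z_j)\le\psi(v_i)+\psi'(v_i)(z_j-v_i)+\tfrac L2(z_j-v_i)^2$$
by $\langle c_i,f_j\rangle\ge0$ and sum over $i,j$, using $\sum_i\langle c_i,f_j\rangle=\sum_j\langle c_i,f_j\rangle=1$. □

### 2.2. Properties of the parametric kernel function

From now on $0<u<\frac12$, $p\ge2$ is an integer, and $\gamma:=\frac{2p+1}{4p}\in(\frac12,\frac58]$. The kernel of [14] is

$$\psi(t)=\frac{t^2-1}2-\log t-\int_1^tg(\xi)\,d\xi,\qquad g(t)=\frac{u^2\,T(t)^{2p}}{2p(t+2u)^2},\tag{2.2}$$

where $T=\tan h$ and $h(t)=\frac{\pi u(1-t)}{t+2u}$. The function $h$ decreases from $\pi/2$ to $-\pi u$ and vanishes at $1$. Thus $\psi(1)=\psi'(1)=0$ and

$$\psi'(t)=t-\frac1t-g(t)\le2(t-1),\tag{2.3}$$

$$\psi''(t)=1+\frac1{t^2}+\frac{2g(t)}{t+2u}+\frac{\pi u^3(1+2u)}{(t+2u)^4}\,T^{2p-1}(1+T^2).\tag{2.4}$$

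The *truncated kernel* is obtained by replacing $T$ with $\max\{T,0\}$, so that $g=0$ on $[1,\infty)$. It is also $C^2$ and satisfies (2.3) and (2.4). Everything in this subsection and in Section 3 applies to both kernels.

**Lemma 2.4.** *On $(0,1]$ the function $\psi''$ is decreasing, with $\psi''(1)=2$. If $0<t<1$ and $q=-\psi'(t)$, then*
$$\frac qt\le\psi''(t)\le\frac{40p}u(1+q)^{2\gamma}.$$

*Proof.* On $(0,1]$ the function $T$ is nonnegative and decreasing, so the first claim can be read from (2.4).

For $t<1$ write $T=\cot\phi$, where $\phi=\frac\pi2-h=\frac{\pi(1+2u)t}{2(t+2u)}\in(0,\frac\pi2)$. Logarithmic differentiation expresses $-tg'/g$ as a convex combination:
$$-\frac{tg'}g=\frac t{t+2u}\cdot2+\frac{2u}{t+2u}\cdot\frac{2p\,\phi}{\sin\phi\cos\phi}.$$
From $\sin\phi\le\phi\le\frac\pi2\sin\phi$ and $\sin\phi+\cos\phi\ge1$ we get
$$1\le\frac{\phi}{\sin\phi\cos\phi}\le\frac\pi2\Big(1+\frac1T\Big),\qquad\frac1\phi\le1+T.$$
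Also $g/T\le g$ if $T\ge1$, and $g/T\le\frac1{8p}$ otherwise. Hence $2g\le-tg'\le2\pi pg+\frac\pi8$. Since $g\le q$ and $t\psi''=q+2t-g-tg'$, it follows that
$$q\le t\psi''(t)\le2\pi p(1+q).$$

It remains to bound $1/t$. From $g\le q$ and $(2p)^{1/(2p)}\le\sqrt2$ we have $T\le\sqrt2\,\frac{t+2u}u\,q^{1/(2p)}$. Therefore
$$\frac1t=\frac{\pi(1+2u)}{2(t+2u)\phi}\le\frac{\pi(1+T)}{t+2u}\le\frac{2\pi}u(1+q)^{1/(2p)}.$$
Multiply the two upper bounds and use $4\pi^2<40$. □

On $[1,\infty)$ we need only the following condition, for some $\kappa\in(0,1]$:

$$\psi'(t)\ge\kappa(t-1)\qquad(t\ge1).\tag{H}$$

It holds for some $\kappa$ exactly when $\psi'>0$ on $(1,\infty)$, because $\psi'(t)/(t-1)$ tends to $2$ as $t\to1$ and to $1$ as $t\to\infty$. The truncated kernel satisfies (H) with $\kappa=1$.

**Lemma 2.5.** *If $t\ge1$ and $|h(t)|\le\pi/4$, then $\psi'(t)\ge t-1$. In particular, for $u\le\frac14$, (H) holds with $\kappa=1$ for every $p$.*

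*Proof.* Here $|T|\le1$ and $|T|\le\frac4\pi|h|\le2(t-1)/t$. So $g\le|T|/(8p)\le(t-1)/t$, and (2.3) gives the claim. If $u\le\frac14$, then $|h|<\pi u\le\pi/4$ on $[1,\infty)$. □

**Lemma 2.6.** *Assume (H). Then $\psi''\le3$ on $[1,\infty)$, and for all $v\in\operatorname{int}\mathcal K$,*
$$\tfrac\kappa2\|v-e\|^2\le\Psi(v)\le\kappa^{-2}\|\psi'(v)\|^2.$$

*Proof.* Let $t\ge1$. The last term of (2.4) is nonpositive, and (H) gives $g\le t-1/t$. Hence $\psi''\le1+t^{-2}+2(1-t^{-2})\le3$. Integrating (H) and (2.3) gives
$$\tfrac\kappa2(t-1)^2\le\psi(t)\le(t-1)^2\le\psi'(t)^2/\kappa^2.$$
For $t\le1$, (2.3) and convexity on $(0,1]$ give $(t-1)^2\le\psi(t)\le(t-1)\psi'(t)\le\psi'(t)^2$. Now sum over the eigenvalues of $v$. □

## 3. Kernel function-based IPMs for CQSCO

### 3.1. Framework of the kernel function-based IPMs

We recall the method of [14]. Let $(x,y,s)$ be strictly feasible, that is, feasible with $x,s\in\operatorname{int}\mathcal K$. Given $\mu>0$, take $W$ as in Section 2.1 and put
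$$v=\frac{z(x,s)}{\sqrt\mu}=z\Big(\frac x{\sqrt\mu},\frac s{\sqrt\mu}\Big),\qquad\delta=\tfrac12\|\psi'(v)\|.$$
The duality gap is $\langle x,s\rangle=\mu\|v\|^2$. The search direction is $\Delta x=\sqrt\mu\,Wd_x$, $\Delta y$, $\Delta s=\sqrt\mu\,W^{-1}d_s$, determined by

$$\mathcal A\Delta x=0,\qquad\mathcal A^T\Delta y+\Delta s=Q\Delta x,\qquad d_x+d_s=-\psi'(v).\tag{3.1}$$

The first two equations give $\mu\langle d_x,d_s\rangle=\langle\Delta x,Q\Delta x\rangle\ge0$. Consequently

$$\|d_x\|,\ \|d_s\|,\ \|d_x-d_s\|\le\|d_x+d_s\|=2\delta.\tag{3.2}$$

The same computation and the surjectivity of $\mathcal A$ show that the homogeneous system has only the zero solution. So the square system (3.1) is uniquely solvable.

On $(0,1]$ the function $-\psi'$ decreases from $\infty$ to $0$. The default step size of [14, (3.21)] is

$$\alpha=\frac1{\psi''(\rho)},\qquad\text{where }\rho\in(0,1]\text{ solves }-\psi'(\rho)=4\delta.\tag{3.3}$$

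```
Input: τ ≥ 1, 0 < θ < 1, ε > 0, and a strictly feasible (x, y, s)
       such that Ψ(v) ≤ τ for μ = μ⁰ := ⟨x, s⟩/r.
while rμ ≥ ε do
    μ := (1 − θ)μ
    while Ψ(v) > τ do                        (inner iteration)
        solve (3.1) and take α from (3.3)
        (x, y, s) := (x, y, s) + α(Δx, Δy, Δs)
```

*Figure 1. The primal-dual algorithm.*

### 3.2. Analysis of the kernel function-based IPMs

**Lemma 3.1.** *Assume (H). An inner iteration preserves strict feasibility, and its new scaled iterate $v_+$ satisfies*
$$\Psi(v_+)\le\Psi(v)-\tfrac45\alpha\delta^2\le\Psi(v)-\beta\,\Psi(v)^{1-\gamma},\qquad\beta:=\frac{u\kappa^2}{800p}.$$

*Proof.* Since $\Psi(v)>1$, Lemma 2.6 gives $\delta>0$. The lower bound in Lemma 2.4 gives

$$\alpha\delta\le\rho/4.\tag{3.4}$$

Let $t=\min\{1,\lambda_{\min}(v)\}$. Then $-\psi'(t)\le2\delta$, so $t>\rho$. As $\psi''$ decreases on $(0,1]$, we have $2\delta\le\psi'(t)-\psi'(\rho)\le(t-\rho)/\alpha$. Thus

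$$\lambda_{\min}(v)\ge\rho+2\alpha\delta.\tag{3.5}$$

By (2.1) and (3.2), all eigenvalues of $\bar x=v+\alpha d_x$ and $\bar s=v+\alpha d_s$ are at least $\rho$. The new iterates are $\sqrt\mu\,W\bar x$ and $\sqrt\mu\,W^{-1}\bar s$, so they are strictly feasible. By Lemma 2.1, $\Psi(v_+)=\Psi(z)$ for $z=z(\bar x,\bar s)$.

Lemma 2.2, with (3.1), (3.2) and (3.4), shows that $z$ is a perturbed gradient step:
$$z=v-\frac\alpha2\psi'(v)+E,\qquad\|E\|\le\frac{(2\alpha\delta)^2}{8\rho}\le\frac{\alpha\delta}8.$$
Hence $\|z-v\|\le\frac98\alpha\delta$, and $\lambda_{\min}(z)\ge\rho$ by (2.1) and (3.5). Since $\psi''(\rho)\ge2$, Lemmas 2.4 and 2.6 give $\psi''\le\frac32\psi''(\rho)=\frac3{2\alpha}$ on $[\rho,\infty)$. By Lemma 2.3,
$$\Psi(z)-\Psi(v)\le-2\alpha\delta^2+2\delta\cdot\frac{\alpha\delta}8+\frac3{4\alpha}\Big(\frac98\alpha\delta\Big)^2=-\frac{205}{256}\alpha\delta^2\le-\frac45\alpha\delta^2.$$

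For the second inequality put $D=2\delta/\kappa$. Lemma 2.6 gives $D^2\ge\Psi(v)>1$, so $1+4\delta\le3D$. By Lemma 2.4 and $3^{2\gamma}<4$, we have $1/\alpha\le160pD^{2\gamma}/u$. Therefore $\frac45\alpha\delta^2\ge\beta D^{2-2\gamma}\ge\beta\Psi(v)^{1-\gamma}$. □

**Lemma 3.2.** *Assume (H). If $\Psi(v)\le\tau$, then the scaled iterate $v_+=v/\sqrt{1-\theta}$ after a $\mu$-update satisfies*
$$\Psi(v_+)\le\Psi_0:=\frac5\kappa\cdot\frac{\tau+\theta^2r}{1-\theta}.$$

*Proof.* By (2.3), $\psi(t)-(t-1)^2$ is nonincreasing, so $\Psi(v_+)\le\tau+\|v_+-e\|^2$. Lemma 2.6 and $1-\sqrt{1-\theta}\le\theta$ give
$$\|v_+-e\|^2\le\frac{(\|v-e\|+\theta\sqrt r)^2}{1-\theta}\le\frac{4\tau/\kappa+2\theta^2r}{1-\theta}.\qquad\square$$

### 3.3. Complexity of the kernel function-based IPMs

**Theorem 3.3.** *Let $0<u<\frac12$, let $p\ge2$ be an integer, and assume (H). For all $\tau\ge1$, $0<\theta<1$ and $0<\varepsilon<r\mu^0$, the algorithm in Figure 1 stops after at most*

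$$\frac{4800\,p}{u\kappa^3}\left(\frac{\tau+\theta^2r}{1-\theta}\right)^{\frac{2p+1}{4p}}\left\lceil\frac1\theta\log\frac{r\mu^0}\varepsilon\right\rceil\tag{3.6}$$

*inner iterations. Its output is strictly feasible, with duality gap at most $\big(1+\sqrt{2\tau/(\kappa r)}\big)^2\varepsilon$.*

*Proof.* By Lemma 3.1 and the concavity of $t^\gamma$, each inner iteration lowers the nonnegative quantity $\Psi(v)^\gamma$ by at least $\gamma\beta\ge\beta/2$. By Lemma 3.2, each $\mu$-update is therefore followed by at most $2\Psi_0^\gamma/\beta$ inner iterations. There are at most $\lceil\frac1\theta\log\frac{r\mu^0}\varepsilon\rceil$ updates, because $1-\theta<\exp(-\theta)$. Since $(5/\kappa)^\gamma\le3/\kappa$, this gives (3.6).

At termination $\mu<\varepsilon/r$, and $\|v\|\le\sqrt r+\sqrt{2\tau/\kappa}$ by Lemma 2.6. This bounds the gap $\mu\|v\|^2$. □

In the asymptotic statements we use the usual normalization $\mu^0=1$, and take $r\ge2$ and $\varepsilon\le\frac12$.

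**Corollary 3.4.** *Let $0<u<\frac12$ and $p\ge2$. Suppose that $u\le\frac14$, or that the kernel is truncated, or more generally that $\psi'>0$ on $(1,\infty)$. Then the following bounds on the number of inner iterations hold, with constants independent of $p$, $r$ and $\varepsilon$.*

*(i) For all $\tau\ge1$ and $0<\theta<1$, the bound [14, (3.28)]:*
$$O\left(\frac{p^{\frac{2p+1}{2p}}}\theta\Big(\tau+\frac{\theta\,(2\tau+2\sqrt{2r\tau}+r)}{2(1-\theta)}\Big)^{\frac{2p+1}{4p}}\log\frac r\varepsilon\right).$$

*(ii) For $\tau=O(r)$ and $\theta$ bounded away from $0$ and $1$, the bound $O\big(p\,r^{\frac{2p+1}{4p}}\log\frac r\varepsilon\big)$. If $u\le\frac14$ or the kernel is truncated, the choice $p=\max\{2,\lceil\log r\rceil\}$ gives*
$$O\Big(\sqrt r\log r\log\frac r\varepsilon\Big).$$

*(iii) For $\tau=O(1)$ and $\theta=\Theta(1/\sqrt r)$ with $\theta\le\frac12$, the bound $O\big(p\sqrt r\log\frac r\varepsilon\big)$.*

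*Proof.* In the first two cases $\kappa=1$. For the untruncated kernel with $u>\frac14$, only finitely many $p$ satisfy the hypothesis (Proposition A.1(i)), so $\kappa$ can be chosen to depend only on $u$.

Now apply (3.6). For (i), the expression raised to the power $\frac{2p+1}{4p}$ is at least $\frac{\tau+\theta^2r}{2(1-\theta)}$. For (ii), $r^{1/(4p)}\le2$ when $p\ge\log r$. For (iii), $\tau+\theta^2r=O(1)$. □

## 4. Conclusions and remarks

Under (H), the iteration bound of [14] follows from the comparison of the scaled point with the arithmetic mean, a Taylor inequality, and elementary estimates for the kernel. The count uses only the decrease in Lemma 3.1, so it also covers any strictly feasible step that lowers $\Psi$ at least as much as the default step.

The same estimate gives the small-update bound, which [14] leaves to the reader. For $u\le\frac14$ the constant in (3.6) is of order $u^{-1}$, compared with $u^{-5}$ in [14]. For $u>\frac14$ and large $p$, the kernel (2.2) should be replaced by its truncation.

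## Appendix A. Necessity of the condition on the kernel

Here $\psi$ is the untruncated kernel (2.2). The proof of Theorem 3.3 does not use this appendix.

Lemma 2.7 of [14] asserts that $\psi''>1$ for all $u\le u^*$. However, for $u=\frac25$ and $p=12$ we have $h(10)=-\pi/3$ and
$$\psi'(10)=\frac{99}{10}-\frac{729}{24}<0=\psi'(1).$$
The error is in Situation 18-a.2.2 of [14, Appendix B], where the factor $\tan^{2p}h$ is extracted as its reciprocal. The next result shows that the iteration bound itself fails, and that tuning $\theta$ and $\tau$ does not repair it.

**Proposition A.1.** *Fix $\frac14<u<\frac12$.*

*(i) There is $t_0>1$ such that $\psi'(t_0)<0$ for all sufficiently large $p$.*

*(ii) Suppose that $\psi'$ is not positive throughout $(1,\infty)$, and let $t_1$ be its first zero there. Take $\theta=1-t_1^{-2}$, $1\le\tau\le r$ and $\varepsilon<r\mu^0$. Started at $v=e$, the algorithm never terminates, whatever step sizes are used.*

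*(iii) There is $\eta>0$ such that, for all large $r$ and $p=\lceil\log r\rceil$, some instance with $\mu^0=1$ has the following property. For every $0<\theta<1$ and $\tau\ge1$, the algorithm in Figure 1 takes at least $r^{1/2+\eta}\log\frac r\varepsilon$ inner iterations once $\varepsilon$ is small enough.*

*Proof.* (i) Since $|T(t)|$ increases to $\tan\pi u>1$ on $[1,\infty)$, we can fix $t_0>1$ with $\Lambda:=|T(t_0)|>1$. For $t\ge t_0$ we have $g(t)\ge u^2\Lambda^{2p}/(8pt^2)$. Put $R=\Lambda^{p/2}$. For large $p$ it follows that

$$R\ge t_0+1\quad\text{and}\quad\psi'<0\ \text{ on }[t_0,R].\tag{A.1}$$

The same lower bound on $g$ shows that $\psi(t_0+1)\to-\infty$ as $p\to\infty$.

(ii) On $[1,3]$ we have $|h|\le\pi/4$. By Lemma 2.5, $t_1>3$ and $\psi(t_1)\ge\psi(3)\ge2$. The first $\mu$-update gives $v=t_1e$. Then $\Psi(v)\ge2r>\tau$, while $\psi'(v)=0$, so the search direction is zero forever.

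(iii) Take $\mathcal V=\mathbf R^r$, $\mathcal A=I$, $b=e$, $Q=0$ and $c=0$. Then $x=e$ throughout and $v_i=\sqrt{s_i/\mu}$. An inner iteration multiplies $s_i$ by $1-\alpha\psi'(v_i)/v_i$.

Let $k=\lfloor r/(2(t_0+1)^2)\rfloor$. Start with $s_1=\dots=s_k=(t_0+1)^2$, and give the other coordinates the common value $\ell^2\in[\frac12,1]$ for which $\mu^0=1$. On $[\ell,1]$ we have $0\le T\le1$, so $\psi(\ell)\le-\log\ell+\frac1{8p}\le1$. Hence $\Psi(v)\le r+k\psi(t_0+1)\le0$ for large $r$, and the starting point is admissible.

The first $k$ coordinates remain equal. Inequality (3.4), which does not use (H), thus gives $\alpha|\psi'(v_1)|\le1/(2\sqrt k)$. So an inner iteration lowers $v_1$ by at most $\frac12$, and by (A.1) it does not lower $v_1$ when $t_0\le v_1\le R$. Since $\mu$-updates raise $v_1$, we have $v_1\ge t_0$ throughout. Consequently $s_1$ decreases only when $v_1>R$, and each inner iteration lowers $\log s_1$ by at most $1/(R\sqrt k)$.

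The function $\psi$ is bounded below and tends to infinity at infinity. At termination, $\Psi(v)\le\tau$ therefore forces $v_1\le B$ with $B$ independent of $\varepsilon$, and so $s_1\le B^2\varepsilon$. At least $R\sqrt k\log\frac1{B^2\varepsilon}$ inner iterations are needed. Since $k=\Theta(r)$ and $R\ge r^{(\log\Lambda)/2}$, the claim holds with $\eta=\frac14\log\Lambda$. □
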